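\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bT}{\mathbf{T}}

\title{Universal Contribution Transitions: Arbitrary Effects of Lossless Recoding Appear at Dimension $2^{m/3+o(m)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invertible recoding can change what each feature domain contributes to an affine classifier. We determine how far this separation extends and what dimension it requires. Given any two monotone accuracy profiles on the coalitions of $m$ domains, we construct a system whose optimal affine accuracies follow the first profile before coordinatewise cubing and the second after it, up to error $m^{-1/3}$. Each domain determines the label by itself, and the total dimension is $2^{m/3+o(m)}$. No choice of recoding lowers this exponent, at any fixed error below $1/4$. The exponent is smaller than the value $1/2$ that governs span programs and linear secret sharing, and the saving depends on numerical precision. With $2^{\beta m}$-bit features, $\beta>0$, the optimal exponent for approximating an arbitrary profile is exactly $\max\{1/3,(1-\beta)/2\}$.
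\end{abstract}

\section{Introduction}
A predictor that fuses $m$ feature domains has an optimal accuracy for each of the $2^m$ coalitions of domains. Differences between these accuracies record what one domain adds in each context. A bijective recoding preserves the Shannon information of every coalition, but it may move the accuracies when the decision family is restricted.

Oladunni and Ganiyu-Adewumi study this effect in their theory of Complementary Feature Domains (CFD) \cite{cfd}. They give a three-domain system in which recoding shifts affine accuracy by $1/4$, and they bound the change of each contribution by a behavioral distance. They also observe context-dependent changes after cubing the coordinates of one ECG embedding. Their bound treats contexts one at a time. It leaves open which patterns of change can occur across the whole lattice.

Several earlier theories realize arbitrary monotone patterns. Cover and Van Campenhout showed that Bayes errors of feature subsets can follow any monotone ordering \cite{cover}, and Van Campenhout treated numerical values \cite{vanc}. Bayes errors, however, are invariant under recoding. Span programs realize monotone Boolean functions by linear reconstruction \cite{kw}. Nir recently obtained size $2^{m/2+o(m)}$ for all such functions over every finite field \cite{nir}, and zero-pattern counting excludes a smaller exponent over any field \cite{rbg}. We know of no corresponding determination for affine classification accuracy.

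This leads to our question: \emph{can lossless recoding turn any contribution system into any other, and how many feature coordinates does that take?}

Up to vanishing error, the cubic map of \cite{cfd} already produces every transition that monotonicity permits. Let $d^*(m,\alpha)$ be the least total dimension in which all pairs of monotone profiles can be matched within $\alpha$, before and after cubing. For every fixed $0<\alpha<1/4$ we prove
\begin{equation}
c_\alpha\,2^{m/3}m^{-1/6}\leq d^*(m,\alpha)\leq2^{m/3+O(\sqrt{m\log m})}
\label{eq:main}
\end{equation}
for large $m$, where $c_\alpha>0$. The lower bound is a counting argument and holds for every recoding. Most of the work lies in the matching construction, which also yields the optimal exponent for features of limited precision.

\section{Affine Contribution Systems}
A \emph{system} $\Phi$ consists of a uniform label $Y\in\{\pm1\}$ and jointly distributed domains $D_i\in\R^{d_i}$, where $i\in[m]$ and $d_i\geq1$. Its \emph{dimension} is $\sum_i d_i$. It has \emph{precision} $B\geq1$ if all coordinates are integers of absolute value at most $2^B$. The value $B=\infty$ allows arbitrary real coordinates. For $S\subseteq[m]$, put
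\begin{equation}
V_\Phi(S)=\sup_{w,\theta}\Pr[\operatorname{sgn}(\langle w,D_S\rangle+\theta)=Y],
\end{equation}
with $\operatorname{sgn}0=1$. Following \cite{cfd}, the contribution of $i\notin S$ and its defect under a domainwise bijection $g$ are
\begin{align}
\Delta_\Phi(i\mid S)&=V_\Phi(S\cup\{i\})-V_\Phi(S),\\
\Gamma_g(i\mid S)&=|\Delta_{g\Phi}(i\mid S)-\Delta_\Phi(i\mid S)|.
\end{align}

A \emph{profile} is a nondecreasing function $v:2^{[m]}\to[1/2,1]$ with $v(\varnothing)=1/2$. Every $V_\Phi$ is a profile, so every defect is at most $1/2$. Matching a profile within $\alpha$ matches all its contributions within $2\alpha$.

Throughout, $m$ is sufficiently large, $\log$ has base two, and implied constants are absolute unless subscripted. We fix
\begin{equation}
\begin{aligned}
\eta&=m^{-1/3},& K&=\lceil4\eta^{-1}\ln m\rceil,\\
\mu&=\sqrt{m\log m},& k&=2\big\lceil\sqrt{m/\log m}\,\big\rceil.
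\end{aligned}
\end{equation}
Then $Kk+1\leq m$, and each of $m^K$, $m^k$ and $2^{m/k}$ is $2^{O(\mu)}$.

\section{A Counting Limit Under Affine Realization}
At fixed resolution, the whole contribution system has a description of length at most cubic in the dimension.

\begin{lemma}[Entropy of affine profiles]
\label{lem:count}
Fix $\delta>0$. The functions $V_\Phi$, over all systems of dimension at most $d$ and precision $B$, have a $\delta$-net in the supremum norm of size $2^{O_\delta(d^2\min\{d,B\})}$.
\end{lemma}
\begin{proof}
Pad with zeros to dimension $d$. Affine classifiers have VC dimension $d+1$. By uniform convergence \cite{vc}, there is a labeled sample of size $q=O_\delta(d)$ on which every affine classifier has empirical accuracy within $\delta$ of its true accuracy. It suffices to count the empirical versions of $V_\Phi$. There are at most $2^{d+q}$ choices of domain sizes and labels. For finite $B$ there are $2^{O(qdB)}$ choices of sample points, which gives one of the two bounds.

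For the other, let $Z$ be the $q\times(d+1)$ matrix with a row $(1,x)$ for each sample point $x$. The signs of its square minors identify a basis within every set of columns. They also give the chirotope of that basis, which determines all sign vectors in its span \cite[Ch.~3]{om}. Hence they determine the labelings available to every coalition.

There are at most $2^{q+d+1}$ minors, each of degree at most $d+1$ in $qd$ variables. Warren's bound states that $a\geq b$ real polynomials of degree at most $h$ in $b$ variables have at most $(8eha/b)^b$ sign patterns (see \cite[Thm.~10]{ht}). Here this is $2^{O_\delta(d^3)}$.
\end{proof}

The proof uses only $O_\delta(d^2)$ real parameters. A construction that meets the bound must therefore extract about $d$ bits from each parameter, and each of those bits must move some accuracy by a constant.

\section{Sparse Decoding on the Coalition Lattice}
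We first build a code in which $m$ numbers specify a long bit string, and any other real vector with the same syndrome is much less sparse.

\begin{lemma}[Many sparse words with nearly equal syndromes]
\label{lem:code}
Let $1\leq N\leq2^{m/2}$ be an integer, $s=m^3N$ and $n=2m^{24K}s$. There are an integer matrix $M$ with $n$ columns, at most $n$ rows and entries in $[0,m2^n]$, and a set $\mathcal W\subseteq\{0,1\}^n$ of words of weight $s$, such that:
\begin{itemize}
\item[(a)] $\|\xi\|_\infty\leq2^{O(mn)}\|M\xi\|_\infty$ for every $\xi\in\R^n$ with at most $2Ks$ nonzero entries;
\item[(b)] the vectors $Mc$, $c\in\mathcal W$, agree outside their last $m$ coordinates;
\item[(c)] on some $N$ coordinates, $\mathcal W$ realizes all $2^N$ patterns.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $n\leq2^m$. Put $t=2Ks$, $r=4t$ and $\pi=m^2/t\leq1/2$. Let $H\in\{0,1\}^{r\times n}$ have independent Bernoulli$(\pi)$ entries. We show that three events each have probability $1-o(1)$.

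First, the kernel of $H$ over $\F_2$ has no nonzero vector of weight $w\leq t/m$. For $a\geq0$ we have $(1+e^{-2a})/2\leq e^{-\min\{a,1\}/2}$. A given such vector therefore lies in the kernel with probability
\[
\Big(\frac{1+(1-2\pi)^w}{2}\Big)^r\leq e^{-2t\min\{\pi w,1\}}\leq e^{-2mw},
\]
and there are at most $2^{mw}$ vectors of weight $w$.

Second, this kernel contains no $m$-dimensional subspace $W$ supported on $t$ coordinates. By the first event we need only consider $W$ whose nonzero vectors all have weight above $t/m$. A row of $H$ is orthogonal to such a $W$ with probability
\[
2^{-m}\sum_{x\in W}(1-2\pi)^{|x|}\leq2^{-m}+e^{-2m}\leq2^{1-m}.
\]
There are at most $n^t2^{tm}\leq2^{2tm}$ choices of $W$, and $2^{2tm}2^{4t(1-m)}=o(1)$.

Third, every column has weight at most $8m^2$. The mean weight is $4m^2$, so the Chernoff bound gives failure probability at most $ne^{-4m^2/3}$.

Fix $H$ with all three properties. For a binary word $c$ of weight $s$, the integer vector $Hc$ is nonnegative and has sum at most $8m^2s\leq m^2r$. It has at most $\binom{m^2r+r}{r}\leq m^{3r}$ possible values. Since $\binom ns\geq(n/s)^s=2^sm^{3r}$, some value is shared by a set $\mathcal W$ of at least $2^s$ words. As $2^s>(n+1)^N$, the Sauer--Shelah lemma gives (c).

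Form $M$ by appending to $H$ an $m\times n$ matrix $G$ with independent uniform entries in $\{1,\ldots,m2^n\}$. Then (b) holds. Let $J$ be a set of $t$ columns. Real rank is at least rank modulo two, so the real kernel of $H_J$ has dimension less than $m$. If it is nonzero, let $Z$ be a basis matrix for it. A maximal minor of $G_JZ$ is a nonzero polynomial of degree less than $m$ in the entries of $G$. By the Schwartz--Zippel lemma it vanishes with probability less than $2^{-n}$. We can thus fix $G$ so that every $t$ columns of $M$ are independent.

Those columns contain a nonsingular $t\times t$ submatrix. Its determinant is a nonzero integer, and its cofactors have absolute value at most $t!(m2^n)^m=2^{O(mn)}$. Cramer's rule gives (a).
\end{proof}

Now fix a monotone $f:2^{[m]}\to\{0,1\}$ with $f(\varnothing)=0$, and an integer $0\leq p\leq m/3$. We describe a linear system in which about $m-p$ domains select a syndrome, and the remaining domains read one bit of the corresponding word.

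Partition $[m]$ into blocks $P_1,\ldots,P_k$ of size $b=\lfloor(m-p)/k\rfloor$ and a remainder $P_0$, so that $p\leq|P_0|<p+k$. Apply Lemma~\ref{lem:code} with $N=2^{|P_0|}$. Then $n=2^{p+O(\mu)}$. Index the $N$ coordinates in (c) by the subsets $U\subseteq P_0$. For each tuple $\bT=(T_1,\ldots,T_k)$ with $T_j\subseteq P_j$, choose $c^{\bT}\in\mathcal W$ such that
\begin{equation}
c^{\bT}_U=f(U\cup T_1\cup\cdots\cup T_k)\quad\text{for all }U\subseteq P_0.
\label{eq:table}
\end{equation}

There are integer $h_j\times h_{j-1}$ matrices $A_{j,T}$, for $j\in[k]$ and $T\subseteq P_j$, with $h_0=1$ and
\begin{equation}
A_{k,T_k}\cdots A_{1,T_1}=Mc^{\bT}\quad\text{for all }\bT.
\label{eq:lookup}
\end{equation}
To construct them, let the state after $j\leq k/2$ steps be the unit vector indexed by $(T_1,\ldots,T_j)$. For $j>k/2$, let the state be a table with one entry for each completion $(T_{j+1},\ldots,T_k)$. The entry holds the number $1$ and the last $m$ coordinates of $Mc^{\bT}$. For fixed $T_j$ each step is linear: through step $k/2+1$ it is prescribed on a basis, and afterwards it extracts a subtable. By (b), a fixed integer matrix maps the final state to $Mc^{\bT}$, and we absorb it into the last step. All matrix entries are $2^{O(n)}$, and
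\begin{equation}
h_j\leq(m+1)2^{(m-p)/2}+n.
\label{eq:width}
\end{equation}

A coalition could mix several tuples. We use polynomial interpolation to keep their effects separate. Number the subsets $T$ of each $P_j$, $j\in[k]$, by distinct integers $\bar T\in[0,2^b)$. Let $\mathcal P$ be the space of real polynomials in $z_1,\ldots,z_k$ of degree less than $m$ in each variable, and let $\mathcal P_j$ consist of those not involving $z_j$. The \emph{unknowns} are the matrix entries, in the monomial bases, of linear maps
\begin{align*}
y_j&:\mathcal P\to\R^{h_j}&&(0\leq j\leq k),\\
y_{j,T}&:\mathcal P_j\to\R^{h_{j-1}}&&(j\in[k],\ T\subseteq P_j),\\
u&:\mathcal P\to\R^n,
\end{align*}
together with scalars $\tau$ and $\zeta_{U,i}$ for $U\subseteq P_0$ and $i\in P_0\setminus U$. For every monomial $Q\in\mathcal P$, every $j\in[k]$ and every $U\subseteq P_0$, we impose
\begin{align}
y_{j-1}(Q)&=\textstyle\sum_{T\subseteq P_j}y_{j,T}(Q|_{z_j=\bar T}),\label{eq:split}\\
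y_j(Q)&=\textstyle\sum_{T\subseteq P_j}A_{j,T}\,y_{j,T}(Q|_{z_j=\bar T}),\label{eq:step}\\
y_k(Q)&=Mu(Q),\label{eq:decode}\\
u(1)_U&=\tau+\textstyle\sum_{i\in P_0\setminus U}\zeta_{U,i}.\label{eq:read}
\end{align}
The coefficients are integers of size $2^{O(mn)}$. By \eqref{eq:width} and $p\leq(m-p)/2$, the numbers of unknowns and of scalar equations are at most $2^{(m-p)/2+O(\mu)}$.

Each unknown $x$ has a \emph{guard} $\gamma(x)\subseteq[m]$, the set of domains needed to use it. Entries of $y_{j,T}$ have guard $T$, the unknown $\zeta_{U,i}$ has guard $\{i\}$, and all other guards are empty. The entries of one map $y_{j,T}$ form a \emph{selector group}. The entries of one of the $n$ coordinate functionals of $u$ form a \emph{code group}.

\begin{lemma}[Sparsity gap]
\label{lem:gap}
There is an absolute positive integer $C$ such that the following holds with $\rho=2^{-Cm^2n}$. Call a group heavy if it has an entry of absolute value above $\rho$.

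If $f(S)=1$, then \eqref{eq:split}--\eqref{eq:read} have a solution with $\tau=1$ that vanishes on all $x$ with $\gamma(x)\not\subseteq S$ and is nonzero on at most $k$ selector groups and $s$ code groups.

If $f(S)=0$, then in every assignment with $|\tau|=1$ at least one of the following occurs:
\begin{itemize}
\item[(i)] a scalar equation is violated by more than $\rho$;
\item[(ii)] an unknown $x$ with $\gamma(x)\not\subseteq S$ has absolute value above $\rho$;
\item[(iii)] more than $Kk$ selector groups, or more than $Ks$ code groups, are heavy.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $f(S)=1$. Put $T_j=S\cap P_j$, $a_0=1$ and $a_j=A_{j,T_j}a_{j-1}$. Writing $Q(\bT)=Q(\bar T_1,\ldots,\bar T_k)$, set
\begin{gather*}
y_j(Q)=Q(\bT)a_j,\qquad y_{j,T_j}(Q)=Q(\bT)a_{j-1},\\
u(Q)=Q(\bT)c^{\bT},
\end{gather*}
and set the other selector groups to zero. Then \eqref{eq:split}--\eqref{eq:decode} hold. If $U\supseteq S\cap P_0$, monotonicity gives $c^{\bT}_U=1$. For every other $U$, choose one $i\in(S\cap P_0)\setminus U$ and set $\zeta_{U,i}=c^{\bT}_U-1$. With the remaining $\zeta_{U,i}$ equal to zero, \eqref{eq:read} holds for $\tau=1$.

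Now suppose that $f(S)=0$ and that (i)--(iii) all fail. We show $|\tau|<1$. Write $a\approx a'$ if $\|a-a'\|_\infty\leq2^{O(mn)}\rho$. The implied constants below do not depend on $C$.

Let $\mathcal T_j$ consist of $\varnothing$ and all $T\subseteq P_j$ for which $y_{j,T}$ is heavy. Its members are subsets of $S$, and $|\mathcal T_j|\leq Kk+1\leq m$. For $\bT\in\prod_j\mathcal T_j$, consider the Lagrange polynomial
\[
Q_{\bT}=\prod_{j=1}^k\ \prod_{T\in\mathcal T_j\setminus\{T_j\}}\frac{z_j-\bar T}{\bar T_j-\bar T}\in\mathcal P.
\]
These polynomials sum to $1$. The absolute values of the coefficients of each sum to at most $2^{bmk}\leq2^{m^2}$, and substituting $z_j=\bar T$ multiplies this bound by at most $2^{m^2}$. Since $n\geq m$, equations \eqref{eq:split}--\eqref{eq:decode} hold with $\approx$ at $Q=Q_{\bT}$.

Fix this $Q$. In \eqref{eq:split} and \eqref{eq:step}, the terms with $T\in\mathcal T_j\setminus\{T_j\}$ vanish because $Q|_{z_j=\bar T}=0$. The terms with $T\notin\mathcal T_j$ come from groups that are not heavy, so their sum is $\approx0$. Only $T=T_j$ remains, and hence
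\[
y_j(Q)\approx A_{j,T_j}y_{j-1}(Q).
\]
Iterating over $j$ and using \eqref{eq:lookup} and \eqref{eq:decode} gives
\[
\|M\xi\|_\infty\leq2^{O(kmn)}\rho,\qquad \xi=u(Q)-y_0(Q)c^{\bT}.
\]
The heavy code groups and the support of $c^{\bT}$ occupy at most $2Ks$ positions. All other entries of $\xi$ are $\approx0$. Replacing those entries by zero and applying Lemma~\ref{lem:code}(a) yields $\|\xi\|_\infty\leq2^{O(kmn)}\rho$.

Take $U=S\cap P_0$. By \eqref{eq:table} and monotonicity, $c^{\bT}_U=0$, so $|u(Q_{\bT})_U|\leq2^{O(kmn)}\rho$. Summing over at most $2^m$ tuples gives a bound of the same form for $|u(1)_U|$. Every $i\in P_0\setminus U$ lies outside $S$, so $|\zeta_{U,i}|\leq\rho$. Equation \eqref{eq:read} now gives $|\tau|\leq2^{O(m^2n)}\rho$, which is less than $1$ for large $C$.
\end{proof}

\section{Dimension and Precision}
We turn the sparsity gap into an accuracy gap by adding large noise to a few randomly chosen groups. A sparse weight vector usually avoids these groups, and a dense one usually meets them.

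\begin{proposition}[Realization of a monotone Boolean function]
\label{prop:bool}
For $f$ and $p$ as above, there is a system of dimension at most $2^{(m-p)/2+O(\mu)}$ and precision $2^{p+O(\mu)}$ with the following properties. If $f(S)=1$, a classifier on $D_S$ with zero intercept has accuracy at least $1-\eta/2$. If $f(S)=0$, then $V_\Phi(S)\leq1/2+1/m$.
\end{proposition}
\begin{proof}
Give each domain one coordinate for every unknown. A weight vector $w=(w_{i,x})$ defines the assignment $\hat w_x=\sum_iw_{i,x}$. Let $\mathcal H$ be the following list of linear forms in $w$: the residual at $\hat w$ of each scalar equation in \eqref{eq:split}--\eqref{eq:read}, and the forms
\begin{equation}
\hat w_x-|\gamma(x)|\,w_{i,x}\qquad(i\in\gamma(x)).
\label{eq:guard}
\end{equation}

Independently mark each selector group with probability $\eta/(4k)$ and each code group with probability $\eta/(4s)$. Let $\mathcal E$ be the union of the marked groups. Let all $\nu_\lambda$ and $\nu_x$ be uniform on $\{1,\ldots,3m/\rho\}$. The marks, these variables and $Y$ are mutually independent. Define the feature vector $D$ by the identity in $w$
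\begin{equation}
\langle w,D\rangle=Y\hat w_\tau+\sum_{\lambda\in\mathcal H}\nu_\lambda\lambda(w)+\sum_{x\in\mathcal E}\nu_x\hat w_x.
\label{eq:features}
\end{equation}
Its coordinates are integers of size $2^{O(m^2n)}$, so the dimension and precision are as claimed.

If $f(S)=1$, take the solution from Lemma~\ref{lem:gap}. Divide the value of each unknown equally among the domains in its guard. When the guard is empty, give the value to any one member of $S$. The resulting $w$ uses only domains in $S$ and annihilates $\mathcal H$. Its score equals $Y$ unless a nonzero group is marked, which has probability at most $\eta/2$.

If $f(S)=0$, consider any classifier $(w,\theta)$ using only $S$. When $\hat w_\tau=0$, its score is independent of $Y$. Otherwise rescale so that $|\hat w_\tau|=1$. The score is then $\pm Y+\Xi$ with $\Xi$ independent of $Y$, so the accuracy is at most $\frac12+\frac12\Pr[|\Xi|\leq1]$.

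Apply Lemma~\ref{lem:gap} to $\hat w$. In case (i), some $\lambda\in\mathcal H$ has $|\lambda(w)|>\rho$. The same holds in case (ii), by \eqref{eq:guard} with $i\in\gamma(x)\setminus S$. In case (iii), a heavy group is marked except with probability at most $e^{-K\eta/4}\leq1/m$. Thus, with probability at least $1-1/m$ over the marks, some noise variable in \eqref{eq:features} has a coefficient of absolute value above $\rho$. Given the marks and the other noise variables, at most $2/\rho+1\leq3/\rho$ of its values make $|\Xi|\leq1$. Hence $\Pr[|\Xi|\leq1]\leq2/m$.
\end{proof}

\begin{theorem}[Dimension--precision law]
\label{thm:law}
(a) For every integer $0\leq p\leq m/3$ and every profile $v$, there is a system with $\|V_\Phi-v\|_\infty<m^{-1/3}$, dimension at most $2^{(m-p)/2+O(\mu)}$ and precision $2^{p+O(\mu)}$.

(b) Fix $0\leq\alpha<1/4$. If every profile is within $\alpha$ of some $V_\Phi$ of dimension at most $d$ and precision $B$, then
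\begin{equation}
d^2\min\{d,B\}=\Omega_\alpha(2^m/\sqrt m).
\label{eq:lower}
\end{equation}
\end{theorem}
\begin{proof}
(a) For $\ell\in[m]$, let $f_\ell(S)=1$ exactly when $2v(S)-1\geq\ell/m$. Give each domain $m$ blocks of coordinates. Draw a uniform level $\ell$ independently of $Y$, fill block $\ell$ using Proposition~\ref{prop:bool} for $f_\ell$, and set the other blocks to zero.

Fix $S$, and let $a$ be the fraction of levels with $f_\ell(S)=1$. Then $0\leq v(S)-(1+a)/2\leq1/(2m)$. Conditioning on the level gives $V_\Phi(S)\leq(1+a)/2+1/m$. For the reverse bound, concatenate the zero-intercept classifiers on the levels with $f_\ell(S)=1$, and use zero weights elsewhere. This gives $V_\Phi(S)\geq(1+a)/2-\eta/2$. Both errors are less than $\eta$.

(b) Consider the profiles that equal $1/2$ on sets smaller than $\lfloor m/2\rfloor$, equal $1$ on larger sets, and take either value on each set of that size. There are $2^{\binom m{\lfloor m/2\rfloor}}$ of them, at pairwise distance $1/2$. Choose $\delta>0$ with $\alpha+\delta<1/4$. No point of the net in Lemma~\ref{lem:count} is within $\alpha+\delta$ of two of these profiles, and \eqref{eq:lower} follows.
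\end{proof}

For $B=2^{\beta m}$ with fixed $\beta>0$, and fixed $0<\alpha<1/4$, the two parts identify the least sufficient dimension as
\begin{equation}
2^{\max\{1/3,\,(1-\beta)/2\}\,m+o(m)}.
\end{equation}
Precision substitutes for dimension until $B$ reaches $2^{m/3}$. Beyond that point it no longer improves the exponent.

The tolerance $1/4$ is also sharp. Give every domain the same bit, which agrees with $Y$ with probability $3/4$ under either label. This system has dimension $m$ and is within $1/4$ of every profile.

\section{Universality of Cubic Recoding}
It remains to place two profiles in one system so that cubing exchanges them. The next lemma hides a small signal from affine rules.

\begin{lemma}[Nonlinear masking]
\label{lem:mask}
Let $\psi(r,\xi)$ be a continuous vector-valued function on $[1,2]^q\times[-\frac12,\frac12]^q$. Suppose the coordinates of $\psi(\cdot,0)$ are real analytic and, together with the constant $1$, linearly independent. For every $\delta>0$ there is $\epsilon_0>0$ with the following property. If $R$ is uniform on $[1,2]^q$ and independent of $(Y,X,\xi)$, and $\|\xi\|_\infty\leq\epsilon_0$, then appending $\psi(R,\xi)$ to $X$ raises the optimal affine accuracy by at most $\delta$.
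\end{lemma}
\begin{proof}
Put
\[
\omega(\sigma)=\sup_{\|c\|_2=1,\ \theta}\Pr[|\langle c,\psi(R,0)\rangle+\theta|\leq\sigma].
\]
Then $\omega(\sigma)\to0$ as $\sigma\to0$. Otherwise, since $\psi$ is bounded, a convergent subsequence of witnesses $(c,\theta)$ would give a nonzero analytic function that vanishes with positive probability.

Choose $\sigma$ with $\omega(\sigma)\leq\delta$, and then $\epsilon_0$ so that $\|\psi(R,\xi)-\psi(R,0)\|_2\leq\sigma$. Scale any classifier that uses $\psi$ so that its weights on $\psi$ have norm one. Conditioning on $X$ shows that replacing $\xi$ by $0$ changes its decision with probability at most $\delta$. After this replacement it is, for each fixed $R$, an affine classifier on $X$.
\end{proof}

\begin{theorem}[Every transition occurs under cubing]
\label{thm:cubic}
Let $g$ cube every coordinate. For any profiles $v,v'$ there is a system of dimension at most $2^{m/3+O(\mu)}$, in which each domain determines $Y$, such that
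\[
\|V_\Phi-v\|_\infty<m^{-1/3},\qquad\|V_{g\Phi}-v'\|_\infty<m^{-1/3}.
\]
If $v=v'$ on the subsets of $[m-1]$, the same conclusion holds with $g$ cubing only domain $m$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:law}(a) with $p=\lfloor m/3\rfloor$ to obtain bounded systems $X$ for $v$ and $X'$ for $v'$, coupled through a common label. For small $\epsilon>0$, let domain $i$ consist of the pairs
\begin{align}
&(R,\ R+1+\epsilon x),\label{eq:raw}\\
&(R^{1/3},\ (R+1+\epsilon x')^{1/3}),\label{eq:root}\\
&(R,\ (R+\epsilon Y)^2).\label{eq:label}
\end{align}
There is one pair \eqref{eq:raw} for each coordinate $x$ of $X_i$, one pair \eqref{eq:root} for each coordinate $x'$ of $X'_i$, and one pair \eqref{eq:label}. Each pair uses its own independent uniform $R\in[1,2]$. The last pair determines $Y$.

Fix a nonempty coalition $S$. Its pairs \eqref{eq:raw} are an invertible affine image of $X_S$ together with independent noise. Conditioning on the noise shows that their optimal affine accuracy is $V_X(S)$. Lemma~\ref{lem:mask} applies jointly to the other pairs, because they use separate variables and each of the triples
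\[
1,\ r^{1/3},\ (r+1)^{1/3}\qquad\text{and}\qquad1,\ r,\ r^2
\]
is linearly independent. Hence $V_\Phi(S)\to V_X(S)$ as $\epsilon\to0$.

After cubing, the pairs \eqref{eq:root} are an invertible affine image of $X'_S$ together with independent noise. The lemma applies to the other pairs, since the triples $1,r^3,(r+1)^3$ and $1,r^3,r^6$ are linearly independent. Hence $V_{g\Phi}(S)\to V_{X'}(S)$. There are finitely many coalitions, so one small $\epsilon$ proves the first claim.

For the second claim, define a profile $\tilde v$ on $m+1$ domains. For $S\subseteq[m-1]$, its values at $S$, $S\cup\{m\}$, $S\cup\{m+1\}$ and $S\cup\{m,m+1\}$ are $v(S)$, $v(S\cup\{m\})$, $v'(S\cup\{m\})$ and $1$. Let $X$ approximate $\tilde v$ as in Theorem~\ref{thm:law}(a). For $i<m$, let $D_i$ be $X_i$ together with a pair \eqref{eq:label}. Build $D_m$ as above from $X_m$ and $X'_m=X_{m+1}$. The same two limits finish the proof.
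\end{proof}

Theorem~\ref{thm:cubic} and Theorem~\ref{thm:law}(b) with $B=\infty$ prove \eqref{eq:main}. In these systems every nonempty coalition carries exactly one bit of label information, before and after recoding. The same threshold governs the defects themselves.

\begin{corollary}[Prescribed defects]
Let $\mathcal L$ be the family of contexts $S\subseteq[m-1]$ of size $\lfloor m/2\rfloor$. For every $\mathcal F\subseteq\mathcal L$ there is a system of dimension at most $2^{m/3+O(\mu)}$ in which cubing domain $m$ gives $\Gamma_g(m\mid S)\geq1/2-2\eta$ on $\mathcal F$ and $\Gamma_g(m\mid S)\leq2\eta$ on $\mathcal L\setminus\mathcal F$.

For all but an $o(1)$ fraction of the families $\mathcal F$, even the weaker bounds $1/3$ and $1/6$ require dimension $\Omega(2^{m/3}m^{-1/6})$, under any dimension-preserving recoding.
\end{corollary}
\begin{proof}
Take $v\equiv1/2$. Let $v'(S)=1$ if $S\supseteq F\cup\{m\}$ for some $F\in\mathcal F$, and let $v'(S)=1/2$ otherwise. Apply the second part of Theorem~\ref{thm:cubic}, noting that coalitions without $m$ are unchanged.

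For the converse, use Lemma~\ref{lem:count} with $\delta=1/100$. Net points for $V_\Phi$ and $V_{g\Phi}$ determine each defect within $4\delta<1/12$, and so they determine $\mathcal F$. Dimension $d$ therefore serves at most $2^{O(d^3)}$ of the $2^{|\mathcal L|}$ families, where $|\mathcal L|=\Omega(2^m/\sqrt m)$.
\end{proof}

\section{Relation to Existing Realization Results}
Table~\ref{tab:position} compares the cost of realizing arbitrary patterns in neighboring models.

\begin{table}[t]
\caption{Size needed to realize arbitrary patterns on $m$ inputs.}
\label{tab:position}
\centering
\footnotesize
\begin{tabularx}{\columnwidth}{@{}p{0.30\columnwidth}p{0.27\columnwidth}X@{}}
\toprule
Model & Pattern & Cited bounds\\
\midrule
Bayes rules \cite{cover} & Monotone ordering & $m$ scalar features\\
Span programs \cite{nir,rbg} & Monotone Boolean function & Exponent $1/2$, tight\\
Separating polytopes \cite{ht} & Subset of the cube & Lower exponent $1/3$, upper exponent $1/2$\\
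\textbf{Affine accuracy (here)} & Pair of profiles related by cubing & Exponent $1/3$, tight\\
\bottomrule
\end{tabularx}
\end{table}

Without the marked groups, \eqref{eq:features} would simply encode a real span program, and that route cannot pass exponent $1/2$. A perfect secret-sharing scheme must hide its secret from every decoder. We need only defeat a classifier whose weights are fixed before the marks are drawn. This makes accuracy depend on sparsity, which allows the smaller exponent. We make no claim about share sizes in secret sharing.

Lemma~\ref{lem:count} combines established techniques. Larsen and Simkin describe an access structure through sampled shares \cite{ls}, and Hrube\v{s} and Talebanfard obtain a cubic count from Warren's bound \cite{ht}.

The construction also draws on earlier ideas. Reading many bits from one real parameter is familiar from VC lower bounds for neural networks \cite{bmm}. Lemma~\ref{lem:code} uses sparse random parity checks \cite{gallager}, and its combination of pigeonholing with Sauer's lemma follows the pattern of locally dense lattice gadgets \cite{micciancio}. The product \eqref{eq:lookup} is a standard algebraic branching program \cite{nisan}, and \eqref{eq:read} is a form of the scheme of Ito, Saito and Nishizeki \cite{isn}. Tolerating a few simultaneous lookups is the idea behind robust conditional disclosure of secrets \cite{abnp}. Arora \emph{et al.} connected unsatisfied linear equations with halfspace errors \cite{abss}. To our knowledge, the code of Lemma~\ref{lem:code} and its use to attain the cubic count across the full range of accuracies are new.

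\section{Discussion and Conclusion}
The separation in \cite{cfd} extends, up to vanishing error, as far as monotonicity allows. Fixing the learner to be affine, the recoding to be cubic, and all Shannon label information to be maximal imposes no further constraint on the transition. Dimension does impose one. At fixed resolution the entire defect system has an $O(d^3)$-bit description, and arbitrary transitions first become possible at $d=2^{m/3+o(m)}$.

These results are asymptotic and concern optimal population accuracy. They do not predict the behavior of a trained logistic model on the ECG data of \cite{cfd}. The examples of nearly minimal dimension need exponentially many bits per coordinate, which Theorem~\ref{thm:law} shows to be unavoidable. We have not determined the subexponential factor in \eqref{eq:main}, the optimal dimension at polynomial precision, or the cost of exact realization.

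\begin{thebibliography}{99}
\footnotesize
\bibitem{cfd} T. Oladunni and F. Ganiyu-Adewumi, ``Complementary feature domains: Information preservation does not imply predictive-contribution preservation,'' arXiv preprint, Oct. 2026.
\bibitem{cover} T. M. Cover and J. M. Van Campenhout, ``On the possible orderings in the measurement selection problem,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol. 7, 1977.
\bibitem{vanc} J. M. Van Campenhout, ``The arbitrary relation between probability of error and measurement subset,'' \emph{J. Amer. Statist. Assoc.}, vol. 75, 1980.
\bibitem{kw} M. Karchmer and A. Wigderson, ``On span programs,'' in \emph{Proc. Structure in Complexity Theory}, 1993.
\bibitem{nir} O. Nir, ``Resolving the worst-case complexity of linear secret sharing,'' ECCC TR26-146 and Cryptology ePrint 2026/1667, 2026.
\bibitem{rbg} L. R\'onyai, L. Babai, and M. K. Ganapathy, ``On the number of zero-patterns of a sequence of polynomials,'' \emph{J. Amer. Math. Soc.}, vol. 14, 2001.
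\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis, ``On the uniform convergence of relative frequencies of events to their probabilities,'' \emph{Theory Probab. Appl.}, vol. 16, 1971.
\bibitem{om} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White, and G. M. Ziegler, \emph{Oriented Matroids}, 2nd ed. Cambridge Univ. Press, 1999.
\bibitem{ht} P. Hrube\v{s} and N. Talebanfard, ``On the extension complexity of polytopes separating subsets of the Boolean cube,'' arXiv:2105.11996, 2021.
\bibitem{ls} K. G. Larsen and M. Simkin, ``Secret sharing lower bound: Either reconstruction is hard or shares are long,'' in \emph{Proc. SCN}, 2020.
\bibitem{bmm} P. L. Bartlett, V. Maiorov, and R. Meir, ``Almost linear VC-dimension bounds for piecewise polynomial networks,'' \emph{Neural Comput.}, vol. 10, 1998.
\bibitem{gallager} R. G. Gallager, ``Low-density parity-check codes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, 1962.
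\bibitem{micciancio} D. Micciancio, ``The shortest vector in a lattice is hard to approximate to within some constant,'' \emph{SIAM J. Comput.}, vol. 30, 2001.
\bibitem{nisan} N. Nisan, ``Lower bounds for non-commutative computation,'' in \emph{Proc. STOC}, 1991.
\bibitem{isn} M. Ito, A. Saito, and T. Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987.
\bibitem{abnp} B. Applebaum, A. Beimel, O. Nir, and N. Peter, ``Better secret sharing via robust conditional disclosure of secrets,'' in \emph{Proc. STOC}, 2020.
\bibitem{abss} S. Arora, L. Babai, J. Stern, and Z. Sweedyk, ``The hardness of approximate optima in lattices, codes, and systems of linear equations,'' \emph{J. Comput. Syst. Sci.}, vol. 54, 1997.
\end{thebibliography}
\end{document}
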